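# The cost of finitely many dividend bands for an insurer with investment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much is lost by using only $n$ dividend bands in the optimal dividend problem of Azcue and Muler, where a Cramér–Lundberg surplus can be invested, without borrowing or short sales, in a stock with volatility $\sigma$. The claim sizes have finite mean and bounded density, and the drift of the stock is positive and smaller than the discount rate. We show that $n+1$ bands, chosen for the given initial surplus, always secure the fraction $1-1/(2n)$ of the optimal value. Uniformly over all models, the order $1/n$ cannot be improved. When $\sigma$ stays bounded and the other parameters are fixed, the worst loss over all such claim-size distributions has the exact order $n^{-2}+\min\{\sigma^2,\sigma^{-2}n^{-2}\}$. Finally, when $\sigma$ is fixed too, a positive nonincreasing sequence $\varepsilon_n$ is eventually a lower bound for the losses of a single distribution if and only if $\sum(\varepsilon_n/n)^{1/3}<\infty$.

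*AMS subject classifications.* Primary 91B30; secondary 93E20, 41A25.

*Key words and phrases.* Cramér–Lundberg process, dividends, investment, band strategy, rate of approximation, lower bound.

## 1. Introduction

The problem of paying dividends so as to maximize their expected present value before ruin goes back to De Finetti (1957). In the Cramér–Lundberg model, Gerber (1969) found that the solution is a band strategy. A single band, that is, a barrier, suffices when the claim-size density is completely monotone [Loeffen (2008)], but not in general [Azcue and Muler (2005)].

Azcue and Muler (2010) let the company invest a proportion of its surplus in a Black–Scholes stock and proved that the band structure persists. Their description allows infinitely many bands, and their Theorem 8.11 shows that finitely many are enough to come within $\varepsilon$ of the optimal value function $V$. The number used in that proof depends on the modulus of continuity of $V'$, and it is $O(1/\varepsilon)$ when $V'$ is Lipschitz. In their Remark 8.13 they propose to search for $V$ by computing the best strategy with one band, then with two, and so on. Here we determine how fast these values approach $V$.

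For models without investment, Schmidli (2008) and Avram, Palmowski and Pistorius (2015) construct the bands recursively. Albrecher and Garcia Flores (2023) optimize numerically over a fixed number of bands and find an example with four. Error bounds are available for other approximations. Cohen and Young (2021) estimate the loss caused by using the barrier of the diffusion limit, and Eisenberg and Krühner (2023) bound the suboptimality of given strategies in a Brownian model. We know of no earlier lower bound in terms of the number of bands, and of no upper bound beyond the one mentioned above.

We obtain three results. All of them concern claim sizes with finite mean and bounded density, and a stock whose drift is positive and below the discount rate. Let $V_n(x)$ be the best value among the strategies whose dividend payments always leave the surplus at one of $n$ levels, which may depend on the initial surplus $x$. Put $e_n=\sup_x(V(x)-V_n(x))$. This class contains all strategies with $n$ bands. Our upper bounds come from stationary band strategies, while our lower bounds hold for the whole class.

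First, for all parameters and all initial surpluses,
$$V_{n+1}(x)\ge\Big(1-\frac1{2n}\Big)V(x).$$
No bound of smaller order than $1/n$ holds for all models (Theorem 3.3 and Corollary 7.2).

Second, if the volatility $\sigma$ is bounded and the other parameters are fixed, the supremum of $e_n$ over the claim-size distributions lies between two constant multiples of
$$\frac1{n^2}+\min\Big\{\sigma^2,\frac1{\sigma^2n^2}\Big\}$$
(Theorem 7.1). For small $\sigma$, the worst loss thus falls like $n^{-2}$ until $n\approx1/\sigma$, stalls at $\sigma^2$ until $n\approx1/\sigma^2$, and then falls again. Intuitively, the noise of the stock lets the surplus escape through the bottom of a narrow band. It can then visit many bands between two claims, and their small contributions add up.

Third, fix all the parameters and a positive nonincreasing sequence $\varepsilon_n$. Some claim-size distribution satisfies $e_n\ge\varepsilon_n$ for all large $n$ exactly when $\sum(\varepsilon_n/n)^{1/3}$ converges (Theorem 7.3).

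The plan is the following. Section 2 sets up the problem and lists the results of Azcue and Muler (2010) that we use. Sections 3 and 4 contain the upper bounds. In Section 5 we construct claim-size distributions whose optimal value function is known explicitly, and in Section 6 we prove the lower bounds for them. Section 7 combines the estimates. Two verification lemmas and an inequality for sequences are left to the Appendix.

## 2. The stochastic control problem

Let $p>0$ be the premium rate and $N_t$ a Poisson process of intensity $\beta>0$. The claim sizes $U_i$ are i.i.d. with distribution $F\in\mathcal D$, where $\mathcal D$ is the set of distributions on $(0,\infty)$ with finite mean and bounded density. The stock has drift $r$ and volatility $\sigma>0$, and is driven by a Brownian motion $W_t$. These three sources of randomness are independent. The discount rate $c$ satisfies $c>r>0$.

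A strategy $\pi=(\gamma_t,L_t)$ consists of a predictable proportion $\gamma_t\in[0,1]$ invested in the stock and a predictable, nondecreasing, left-continuous process $L_t$ of cumulative dividends with $L_0=0$. The surplus is
$$X_t=x+pt+\int_0^t\gamma_sX_s\,(r\,ds+\sigma\,dW_s)-\sum_{i=1}^{N_t}U_i-L_t. \tag{2.1}$$
The strategy is admissible if dividends never make the surplus negative. With $\tau=\inf\{t:X_t<0\}$, put
$$V_\pi(x)=E_x\int_0^\tau e^{-ct}\,dL_t,\qquad V(x)=\sup_\pi V_\pi(x).$$

**Definition 2.1.** An admissible strategy *has its levels in* $S\subset[0,\infty)$ if, almost surely, $X_{t^+}\in S$ for $dL$-almost every $t<\tau$. For $n\ge1$, let $V_n(x)$ be the supremum of $V_\pi(x)$ over all sets $S$ with at most $n$ points and all strategies with levels in $S$. Let
$$e_n=e_n(F,\sigma)=\sup_{x\ge0}\,\big(V(x)-V_n(x)\big).$$

A strategy with $n$ bands has its levels at the tops of the bands. The strategies in Definition 8.10 of Azcue and Muler (2010) have one level for each point of their finite set $\mathcal A'$. Definition 2.1 does not restrict the investment policy and does not require stationarity.

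Write $P(x)=p+rx$, $D(x)=\sigma^2x^2/2$, $\bar x=p/(c-r)$ and
$$M(w)(x)=(c+\beta)w(x)-\beta\int_0^xw(x-y)\,dF(y),$$
$$\mathcal L_\gamma(w)(x)=\gamma^2D(x)w''(x)+(p+r\gamma x)w'(x)-M(w)(x).$$
If $w$ is absolutely continuous and $k=c+\beta(1-F)$, Fubini's theorem gives
$$M(w)(x)=k(x)w(0)+\int_0^xk(x-y)w'(y)\,dy. \tag{2.2}$$

The next proposition collects what we need from Azcue and Muler (2010). See their Propositions 2.3, 5.3, 6.3, 6.4, 8.6 and 8.8, Remarks 5.1 and 8.9, Lemma 8.3 and the proof of Lemma A.6(d).

**Proposition 2.2.** *Let $F\in\mathcal D$.*

(a) *$V$ is continuously differentiable in $[0,\infty)$, with $V(x)\le x+p/c$ and $1\le V'\le(c+\beta)V/p$. Moreover, $pV'(0)=(c+\beta)V(0)$, and $V'=1$ in $[\bar x,\infty)$.*

(b) *In $\{x>0:V'(x)>1\}$, $V$ is twice continuously differentiable and $\max_{\gamma\in[0,1]}\mathcal L_\gamma(V)=\mathcal L_{\gamma^*}(V)=0$, where*
$$\gamma^*(x)=\min\Big\{1,\frac{2\,(M(V)(x)-pV'(x))}{rxV'(x)}\Big\}\in(0,1].$$
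*If $V'(0)>1$, then $\gamma^*=1$ near zero.*

(c) *If $V'(x)=1$, then $M(V)(x)\ge P(x)$.*

Paying the initial surplus and then all the premiums uses one level and yields $x+p/(c+\beta)$. Hence $e_n\le e_1\le p/c$.

From now on we fix an arbitrary $\sigma_0>0$ and assume that $\sigma\le\sigma_0$. A *constant* is a positive number that depends only on $p,\beta,c,r$ and $\sigma_0$. The constant $C$ may change from line to line.

Define
$$u=V'-1,\qquad g=M(V)-P,\qquad \mathcal A=\{x:u(x)=g(x)=0\},\qquad x_*=\min\{x:u(x)=0\}.$$
By Proposition 2.2, $g\ge0$ where $u=0$. At the positive points where $u>0$,
$$Du'+Pu\le g,\quad\text{with equality if }\gamma^*=1. \tag{2.3}$$
Let $\kappa=k-r\ge c-r$, and let $\nu$ be the measure with an atom $V(0)$ at zero and density $u$. Then (2.2) becomes
$$g(x)=\int_0^x\kappa(y)\,dy+\int_{[0,x]}k(x-y)\,\nu(dy)-p. \tag{2.4}$$

A *gap* is a connected component of $\{x>x_*:u(x)>0\}$. The *gain* of a gap $I$ is $\int_Iu$.

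**Lemma 2.3.** (a) *We have $V'\le C$. The function $g$ is locally Lipschitz, and $g'\le K$ a.e. for a constant $K$.*

(b) *$\mathcal A$ is a compact subset of $[0,\bar x)$. It contains $x_*$ and the right endpoint of every gap.*

*Proof.* (a) The bound on $V'$ follows from Proposition 2.2(a). Since $F$ is Lipschitz, $g$ is locally Lipschitz. The integral in the definition of $M(V)$ is nondecreasing in $x$, so $g'\le(c+\beta)V'$.

(b) By (2.4), $g>0$ in $[\bar x,\infty)$. If $x_*=0$, then $g(0)=(c+\beta)V(0)-p=0$. Now suppose that $u(a)=0$ and that $u>0$ in a left neighborhood of $a$. As $x\nearrow a$, the quotient in the formula for $\gamma^*$ tends to $2+2g(a)/(ra)\ge2$. Thus (2.3) is an equality near $a$, and $Du'\to g(a)$. Since $u$ cannot be increasing there, $g(a)=0$. $\square$

Consequently, each gap $(l,a)$ lies in a component $(b,a)$ of $[x_*,\infty)\setminus\mathcal A$ with the same right endpoint. We call $(b,a)$ the *cell* of the gap. Different gaps have disjoint cells.

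## 3. Band strategies obtained by discarding gaps

We first show that paying dividends across a gap costs no more than its gain.

**Proposition 3.1.** *Choose at most $n$ gaps, where $n\ge0$, and let $O$ be the union of the other gaps. Then*
$$V(x)-V_{n+1}(x)\le\phi(x):=\int_{O\cap[0,x]}u.$$

*Proof.* Apply Lemma A.1 to $w=V-\phi$, with the investment policy $\gamma^*$. The bands are $[0,x_*]$ and the chosen gaps with their right endpoints. The function $x\gamma^*(x)$ has the required Lipschitz property by Proposition 2.2(b) and Lemma 2.3(a).

In each band $\phi$ is constant, so $\mathcal L_{\gamma^*}(w)=M(\phi)\ge0$ by (2.2). At the tops of the bands and outside the bands we have $w'=1$. If $x_*=0$, then $w(0)=p/(c+\beta)$. Hence the lemma applies with $\lambda=0$. $\square$

The next estimate involves none of the parameters of the model.

**Proposition 3.2.** *If $b\in\mathcal A$ and $x\ge b$, then*
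$$V'(x)\le\frac{V(x)}{V(b)}\qquad\text{and}\qquad\int_b^xu\le2\Big(\sqrt{V(x)}-\sqrt{V(b)}\Big)^2.$$

*Proof.* For the first inequality we may assume that $u(x)>0$. Let $y\in(b,x]$ maximize $u$ in $[b,x]$. Then $u'(y)\ge0$, so $P(y)u(y)\le g(y)$ by (2.3). Since $g(b)=0$ and $k$ is nonincreasing, (2.4) gives
$$g(y)\le\kappa(b)(y-b)+\int_b^yk(y-t)u(t)\,dt.$$
We have $k\le r+\kappa(b)+(\kappa-\kappa(b))^+$, and the last term vanishes beyond $b$. Therefore
$$(p+ry)u(y)\le\kappa(b)\big(V(y)-V(b)\big)+u(y)\Big(ry+\int_0^b\kappa-b\kappa(b)\Big).$$
On the other hand, (2.4) at $b$ gives
$$p-\int_0^b\kappa\ge\kappa(b)\,\nu([0,b])=\kappa(b)\big(V(b)-b\big).$$
Combining these and dividing by $\kappa(b)>0$, we obtain $u(y)V(b)\le V(y)-V(b)$. Since $u(x)\le u(y)$ and $V(y)\le V(x)$, the first inequality follows.

It implies that
$$u=V'\Big(1-\frac1{V'}\Big)\le V'\Big(1-\frac{V(b)}V\Big)\le2V'\Big(1-\sqrt{\frac{V(b)}V}\Big).$$
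Integration gives the second inequality. $\square$

**Theorem 3.3.** *For all $p,\beta,\sigma>0$, $c>r>0$, $F\in\mathcal D$, $x\ge0$ and $n\ge1$,*
$$V_{n+1}(x)\ge\Big(1-\frac1{2n}\Big)V(x).$$

*Proof.* For each gap $I$ put $G_I=\int_{I\cap[0,x]}u$. If $I$ meets $[0,x]$ and has cell $(b,a)$, Proposition 3.2 gives
$$\sqrt{G_I}\le\sqrt2\,\Big(\sqrt{V(a\wedge x)}-\sqrt{V(b)}\Big).$$
The cells are disjoint, so $\sum_I\sqrt{G_I}\le\sqrt{2V(x)}$. Choose the $n$ gaps with the largest $G_I$, or all the gaps if there are fewer. By Lemma A.2, the remaining $G_I$ add up to at most $V(x)/(2n)$. Proposition 3.1 completes the proof. $\square$

The second-order term makes the gains of short cells smaller still.

**Proposition 3.4.** *Let $G_1\ge G_2\ge\cdots$ be the gains of the gaps, completed with zeros if necessary. Then*
$$\sum_iG_i^{1/3}\le C\sigma^{-2/3}\qquad\text{and}\qquad e_n\le\sum_{i\ge n}G_i\le\frac C{\sigma^2n^2}.$$

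*Proof.* Consider a gap with gain $G$ and cell $(b,a)$, and put $\ell=a-b$. We claim that
$$G\le\frac{C\ell^3}{\sigma^2a^2}. \tag{3.1}$$
If $a\le2b$, then $D\ge\sigma^2a^2/8$ and $g\le K\ell$ in the cell. By (2.3), $u'\le8K\ell/(\sigma^2a^2)$ in the gap, and two integrations give (3.1). If $a>2b$, then $\ell>a/2$, and (3.1) follows from $G\le C\ell$ and $\sigma\le\sigma_0$.

By (3.1), $G^{1/3}\le C\sigma^{-2/3}\int_b^ax^{-2/3}\,dx$. Adding over the cells gives the first assertion. The second follows from Proposition 3.1 and Lemma A.2; for $n=1$ we use $\sum G_i\le(\sum G_i^{1/3})^3$. $\square$

## 4. Band strategies for small volatility

When $\sigma$ is small, we also use bands that cover many gaps. The next lemma locates the top $z$ of such a band.

**Lemma 4.1.** *There is a constant $C_1$ with the following property. Let $b<a$ be points of $\mathcal A$ with $b\ge C_1(a-b)$, and let $\tilde u$ solve*
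$$D\tilde u'+P\tilde u=g\quad\text{in }[b,a],\qquad\tilde u(b)=0.$$
*Then $u\le\tilde u\le C(a-b)$ in $[b,a]$, and there exists $z\in[b,a]$ such that*
$$\tilde u(z)\le\sigma^2\qquad\text{and}\qquad\int_z^au\le C\sigma^2(a-b).$$

*Proof.* In $[b,a]$ we have $|g|\le K(a-b)$, because $g(b)=g(a)=0$ and $g'\le K$. We also have $u\le C(a-b)$, by Proposition 3.2 and $V(b)\ge p/(c+\beta)$. The condition $\gamma^*(x)=1$ is equivalent to $rx\ge(2p+rx)u-2g$. If $C_1$ is large, it therefore holds in all the gaps in $[b,a]$. Thus, in these gaps, $d=\tilde u-u$ and $u$ satisfy
$$Du'+Pu=g,\qquad Dd'+Pd=0. \tag{4.1}$$

We show that $d\ge0$. Otherwise $d$ has a negative minimum at some $y\in(b,a]$. By (4.1), $y$ is not in a gap. So $u(y)=0$, $g(y)\ge0$ and $\tilde u(y)<0$, whence $\tilde u'(y)>0$. Just to the left of $y$ we then have $d\le\tilde u<\tilde u(y)=d(y)$, a contradiction.

Next, the function $q=D\tilde u'=g-P\tilde u$ is Lipschitz and vanishes at $b$. Since $\tilde u\ge0$, it satisfies $q'\le K-Pq/D$ a.e. In particular, $q'<0$ a.e. in the set where $q>KD/p$. As $D$ is increasing, this set is empty. Hence $\tilde u'\le K/p$, and so $\tilde u\le K(a-b)/p$. Since $\tilde u(a)\ge0=\tilde u(b)$, we also get
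$$\int_b^a(\tilde u')^-\le\int_b^a(\tilde u')^+\le K(a-b)/p. \tag{4.2}$$

Let $z$ be the largest point of $[b,a]$ with $u(z)=0$ and $\tilde u(z)\le\sigma^2$. Consider a gap $(l,e)\subset(z,a)$. Then $d(e)>\sigma^2$. By (4.1), $d$ is positive and decreasing in the gap, and $(u/d)'=g/(Dd)$. Moreover,
$$\frac1{Dd}\le\frac1p\Big(\frac1d\Big)',\qquad\frac1d\le C\sigma^2\Big(\frac1d\Big)',\qquad d\le-C\sigma^2d'.$$
Since $g(e)=0$, we have $-g(y)\le K(e-y)$ for $y\le e$. Integrating by parts, we obtain for $x\in(l,e)$
$$\frac{u(x)}{d(x)}=-\int_x^e\frac g{Dd}\le\frac Kp\int_x^e(e-y)\Big(\frac1d\Big)'(y)\,dy\le\frac Kp\int_x^e\frac1d\le\frac{C\sigma^2}{d(e)}\le C.$$
It follows that
$$\int_l^eu\le C\int_l^ed\le C\sigma^2\big(d(l)-d(e)\big)=C\sigma^2\big(\tilde u(l)-\tilde u(e)\big).$$
Add over the gaps in $(z,a)$ and use (4.2). $\square$

**Proposition 4.2.** *For every $F\in\mathcal D$ and $n\ge1$, we have $e_n\le C(\sigma^2+n^{-2})$.*

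*Proof.* Fix an integer $N\ge1$ and put $\delta=\bar x/N$ and $a^*=\max\mathcal A$. For each multiple of $\delta$ in $[x_*,a^*]$, mark the nearest point of $\mathcal A$ on each side (the multiple itself if it lies in $\mathcal A$). Mark also $x_*$ and $a^*$. The marked points divide $(x_*,a^*]$ into at most $2N+1$ pieces $(b,a]$. A piece longer than $\delta$ has no point of $\mathcal A$ in its interior, so it contains at most one gap.

To each piece we assign at most one band and an absolutely continuous function $\varphi$ on $[b,a]$ with $\varphi(b)=0$.

1. If $a-b>\delta$, take $\varphi=0$. If the piece contains a gap $(l,a)$, use the band $(l,a]$ with the policy $\gamma^*$.
2. If $a-b\le\delta$ and $b<C_1\delta$, use no band and take $\varphi'=u$.
3. If $a-b\le\delta$ and $b\ge C_1\delta$, take $\tilde u$ and $z$ from Lemma 4.1. Use the band $(b,z]$, if it is nonempty, with $\gamma=1$. Take $\varphi'=u-\tilde u+\sigma^2$ in $(b,z)$ and $\varphi'=u$ in $(z,a)$.

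Let $\phi=0$ in $[0,x_*]$. In each piece, let $\phi$ be $\varphi$ plus the sum of the numbers $\varphi(a)^+$ of all the preceding pieces. Let $\phi=\phi(a^*)$ beyond $a^*$. All the jumps of $\phi$ are upward, and they occur immediately to the right of marked points.

The pieces of the second kind have total length at most $(C_1+1)\delta$, and $u\le C\delta$ in them by Proposition 3.2. In a piece of the third kind, Lemma 4.1 gives $-C\delta^2\le\varphi\le C\sigma^2(a-b)$. Therefore
$$\|\phi\|_\infty\le C(\sigma^2+\delta^2).$$

Put $w=V-\phi$. In $(0,x_*)$ and inside the bands of the first kind, $\mathcal L_{\gamma^*}(w)=M(\phi)$, and $w'=1$ at the top. In a band of the third kind, $w'=1+\tilde u-\sigma^2$. There $w$ is twice continuously differentiable, $w'(z^-)\le1$ and
$$\mathcal L_1(w)=-\sigma^2P+M(\phi).$$
Outside the bands, $w$ has slope one apart from downward jumps. Also, $w(0)=V(0)$.

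Since $|M(\phi)|\le(c+2\beta)\|\phi\|_\infty$, Lemma A.1 applies with $\lambda=C(\sigma^2+\delta^2)$ and at most $2N+2$ bands. Hence $e_{2N+2}\le C(\sigma^2+N^{-2})$. The result follows because $e_n$ is nonincreasing and $e_1\le p/c$. $\square$

## 5. Claim-size distributions with a prescribed value function

In this section we choose the value function first and then solve for the claim-size density. Prescribing the solution and adjusting the data is a familiar source of examples for obstacle problems; see Schaeffer (1977).

Put $m=p/(c+\beta)$ and
$$f_0(x)=\frac{c+\beta-r}{\beta m}\,e^{-x/m},\qquad\text{so that}\qquad mf_0(x)+\int_0^xf_0=\frac{c+\beta-r}\beta.$$
Given a nonnegative function on $[0,L]$ with integral less than one, we *complete* it to a probability density as follows. It takes the value $(c-r)/(2\beta m)$ in an interval $(L,L')$ of the appropriate length, and vanishes beyond $L'$.

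The total integral of $f_0$ exceeds one. Cutting $f_0$ where its integral reaches one gives a truncated exponential density, whose mean is less than $m$. Cutting slightly earlier, we fix a constant $L$ such that $\int_0^Lf_0<1$ and the completion of $f_0|_{[0,L]}$ has mean less than $m$.

Fix two smooth nonnegative functions $\chi$ and $\psi$. The function $\chi$ is supported in $(0,1/8)$ and has integral one. The function $\psi$ is supported in $(1/8,1)$ and equals one in $[1/6,5/6]$.

Let $\mathcal T$ be a finite or countable family of intervals $[t,t+h]\subset[L/2,L]$ with disjoint interiors, which we call *tiles*. For $0<\eta\le1$, define in each tile
$$u(x)=\eta A_h\,\chi\Big(\frac{x-t}h\Big),\qquad\rho(x)=\eta h\,\psi\Big(\frac{x-t}h\Big),\qquad A_h=\frac{h^2}{h+\sigma^2}.$$
Set $u=\rho=0$ elsewhere, and
$$v(x)=m+x+\int_0^xu.$$
The next proposition shows that this use of the letter $u$ agrees with Section 2.

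**Proposition 5.1.** *There is a constant $\eta$ such that, for every family $\mathcal T$ and every $\sigma\le\sigma_0$, some $F_{\mathcal T}\in\mathcal D$ has the following properties.*

(a) *Its density $f$ is at most $C$, and $f\ge f_0(L)/2$ in $[0,L]$. Its mean is less than $p/\beta$.*

(b) *$\mathcal L_1(v)\le-\rho$ and $\sigma^2x|v''|\le r/4$ in $[0,\infty)$.*

(c) *The optimal value function is $v$.*

*Proof.* Since $A_h\le h$ and $\sigma^2A_h\le h^2$, the functions $u'$ and $\rho$ are Lipschitz, and
$$|u|+|u'|+\sigma^2|u''|+|\rho'|\le C\eta\quad\text{a.e.}$$
Here $C$ does not depend on $\eta$ or $\mathcal T$. Hence $q=Du'+Pu+\rho$ is Lipschitz, with $|q'|\le C\eta$ and $q(0)=q(L)=0$.

Let $f$ be the bounded solution in $[0,L]$ of the linear Volterra equation
$$mf(x)+\int_0^xv'(x-y)f(y)\,dy=\frac{(c+\beta)v'(x)-r-q'(x)}\beta. \tag{5.1}$$
The difference $f-f_0$ solves the same equation with right-hand side
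$$\frac{(c+\beta)u(x)-q'(x)}\beta-\int_0^xu(x-y)f_0(y)\,dy.$$
By Gronwall's inequality, $|f-f_0|\le C\eta$. For small $\eta$ we can therefore complete $f$ to a density, and (a) holds because $m<p/\beta$.

For this distribution,
$$M(v)'(x)=(c+\beta)v'(x)-\beta mf(x)-\beta\int_0^xv'(x-y)f(y)\,dy\quad\text{a.e.}$$
Since $M(v)(0)=p$, equation (5.1) gives $M(v)=P+q$ in $[0,L]$. This means that
$$\mathcal L_1(v)=-\rho\quad\text{in }[0,L]. \tag{5.2}$$
For $x>L$ and small $\eta$,
$$\big(M(v)-P\big)'\ge\frac{c-r}2-\beta\|u\|_\infty\ge0,$$
so $\mathcal L_1(v)=P-M(v)\le0$ there. Decreasing $\eta$ if necessary, we obtain (b).

For any twice continuously differentiable $w$,
$$\mathcal L_\gamma(w)=\mathcal L_1(w)-(1-\gamma)x\Big(rw'+\frac{1+\gamma}2\sigma^2xw''\Big).$$
Hence
$$w'\ge\tfrac12\ \text{ and }\ \sigma^2x|w''|\le\tfrac r2\quad\Longrightarrow\quad\mathcal L_\gamma(w)\le\mathcal L_1(w)\ \text{ for all }\gamma\in[0,1]. \tag{5.3}$$
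By (b), (5.3) and Lemma A.3 with $S=[0,\infty)$, we get $V\le v$.

For the opposite inequality, note that $\rho=0$ where $u>0$, so $\mathcal L_1(v)=0$ there by (5.2). Choose finitely many components of $\{u>0\}$ and let $O$ be the union of the others. As in Proposition 3.1, Lemma A.1 applies to $w(x)=v(x)-\int_{O\cap[0,x]}u$, now with $a_1=0$, $\gamma=1$ and $\lambda=0$. So $V\ge v-\int_Ou$. The last integral can be made arbitrarily small, which proves (c). $\square$

## 6. Lower bounds for strategies with finitely many levels

A *block of order $n$ and mesh $h$* is a set of $6n$ consecutive tiles
$$T_j=[t+jh,\,t+(j+1)h],\qquad0\le j<6n.$$
Most of these tiles contain none of the $n$ levels of a given strategy. Paying dividends across such a tile loses the integral of $u$ over it, while waiting in it loses at least $\rho$ per unit of time. The next proposition accounts for both losses at once.

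**Proposition 6.1.** *There are constants $\theta_0$ and $\theta_1$ with the following property. Suppose that $\mathcal T$ contains a block of order $n$ and mesh $h$ starting at $t$. Let $F=F_{\mathcal T}$ and $x_0=t+4nh$.*

(a) *If $h\le\theta_0\sigma^2$, then $V(x_0)-V_n(x_0)\ge\theta_1nh^3/\sigma^2$.*

(b) *If $h>\theta_0\sigma^2$ and the block fills $[L/2,L]$, then $V(x_0)-V_n(x_0)\ge\theta_1h^2$.*

*Proof.* Fix a set $S$ with at most $n$ points. Call a tile of the block *free* if its interior does not meet $S$. At most $n$ tiles are not free. We use the variable $s=(x-t)/h$, and call the part of $T_j$ where $s-j\in[1/6,5/6]$ its *core*. In the cores, $\rho=\eta h$.

In each case we will construct a smooth function $H\ge0$, vanishing outside $[0,6n]$, and set
$$\phi(x)=\varepsilon hA_hH(s).$$
The following properties will hold.

1. $H\le Cn$ and $|H'|+|H''|\le C$.
2. $\phi'\le0$ outside the cores of the free tiles.
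3. $\mathcal L_1(\phi)\ge0$ outside the cores of the block.

We first show that, for a sufficiently small constant $\varepsilon$, these properties imply
$$V_\pi\le V-\phi\quad\text{for every strategy }\pi\text{ with levels in }S. \tag{6.1}$$
By property 1 and $nh\le L$,
$$\phi+|\phi'|\le C\varepsilon A_h\le C\varepsilon h,\qquad\sigma^2|\phi''|\le C\varepsilon h.$$
For small $\varepsilon$ this gives $\mathcal L_1(\phi)\ge-\eta h=-\rho$ in the cores. Together with property 3 and Proposition 5.1, it shows that $w=V-\phi$ satisfies $\mathcal L_1(w)\le0$ everywhere. For small $\varepsilon$, $w$ also satisfies the hypotheses of (5.3). So $w>0$ and $\mathcal L_\gamma(w)\le0$ for all $\gamma\in[0,1]$.

Now let $a\in S$ and $y>a$. If $[a,y]$ meets the core of a free tile, then $a$ lies at or below the left endpoint of that tile. Hence $[a,y]$ contains the support of $u$ in the tile, which contributes $\eta hA_h$ to $\int_a^yu$. In the same tile, the integral of $(\phi')^+$ is at most $C\varepsilon hA_h$. By property 2, for small $\varepsilon$,
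$$\phi(y)-\phi(a)\le\int_a^yu.$$
This says that $w(y)-w(a)\ge y-a$, and Lemma A.3 yields (6.1).

It remains to construct $H$. Outside the block, property 3 is automatic because $\phi\ge0$. Fix a smooth nondecreasing function $\omega$ that equals zero in $(-\infty,1/6]$ and one in $[5/6,\infty)$.

(a) Let $Q(s)=-s+(1-\cos2\pi s)/(2\pi)$. This function is nonincreasing, $Q(j)=-j$ at the integers, and $Q''\ge3$ within distance $1/6$ of the integers. Choose a set $J\subset\{0,\dots,4n-1\}$ of $3n$ indices of free tiles, and put
$$\Phi(s)=Q(s)+2\sum_{j\in J}\omega(s-j),\qquad0\le s\le6n.$$
Then $\Phi(0)=\Phi(6n)=0$, $\Phi(4n)=2n$ and $\Phi\le6n$.

Fix a smooth convex function $\zeta$ with $\zeta=0$ in $(-\infty,0]$ and $\zeta'=1$ in $[1,\infty)$. Take $H=\zeta(\Phi)$ in $[0,6n]$ and $H=0$ elsewhere. Properties 1 and 2 are immediate.

By convexity, $H\le6n\,\zeta'(\Phi)$ and $H''\ge\zeta'(\Phi)\Phi''$. At the points of the block outside the cores we have $\Phi''\ge3$ and $|\Phi'|\le2$. At these points, therefore,
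$$\mathcal L_1(\phi)\ge D\phi''+P\phi'-(c+\beta)\phi\ge\varepsilon A_h\,\zeta'(\Phi)\Big(\frac{3\sigma^2L^2}{8h}-2P(L)-(c+\beta)L\Big).$$
Choose $\theta_0$ so that the last factor is nonnegative whenever $h\le\theta_0\sigma^2$. Then property 3 holds. Since $H(4n)\ge2n-1\ge n$,
$$\phi(x_0)\ge\frac{\varepsilon nh^3}{(1+\theta_0)\sigma^2}.$$

(b) Here $nh=L/12$. Choose a set $J\subset\{0,\dots,2n-1\}$ of $n$ indices of free tiles, and a free tile $T_i$ with $2n\le i<4n$. Put
$$H(s)=\sum_{j\in J}\omega'(s-j)+\theta\big(\omega(s-i)-\omega(s-5n)\big),\qquad\theta=\frac{\beta Lf_0(L)}{24(c+\beta)}.$$
Again properties 1 and 2 are immediate.

Outside the cores, $\phi'=\phi''=0$ and $H$ equals $0$ or $\theta$. The value $\theta$ occurs there only at points $x\le L$ that lie above all the tiles indexed by $J$. The integral of $\phi$ over each of those tiles is $\varepsilon h^2A_h$. At such points, Proposition 5.1(a) gives
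$$\mathcal L_1(\phi)\ge\varepsilon hA_h\Big(\beta\,\frac{f_0(L)}2\,nh-(c+\beta)\theta\Big)=0.$$
So property 3 holds, and
$$\phi(x_0)=\varepsilon\theta hA_h\ge\frac{\varepsilon\theta h^2}{1+1/\theta_0}.$$

In both cases, the point $x_0$ and the lower bound for $\phi(x_0)$ do not depend on $S$. The result follows from (6.1). $\square$

## 7. Exact rates and final remarks

We now combine the upper and lower bounds. Put
$$R(n,\sigma)=\frac1{n^2}+\min\Big\{\sigma^2,\frac1{\sigma^2n^2}\Big\}.$$

**Theorem 7.1.** *Fix $p,\beta,\sigma_0>0$ and $c>r>0$. There is a constant $C$ such that, for all $n\ge1$ and $0<\sigma\le\sigma_0$,*
$$\frac1C\,R(n,\sigma)\le\sup_{F\in\mathcal D}e_n(F,\sigma)\le C\,R(n,\sigma).$$
*The lower bound holds at an initial surplus that does not depend on $n$ or $\sigma$. It needs only distributions with density at most $C$ and positive safety loading.*

*Proof.* The upper bound follows from Propositions 3.4 and 4.2.

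For the lower bound, let $\mathcal T_N$ be the block of order $N$ that fills $[L/2,L]$. Its mesh is $L/(12N)$, and $x_0=5L/6$. Put $N_0=L/(12\theta_0)$.

If $n\ge N_0/\sigma^2$, Proposition 6.1(a) applied to $\mathcal T_n$ gives a loss of at least $1/(C\sigma^2n^2)$. This suffices because $\sigma\le\sigma_0$.

If $n<N_0/\sigma^2$, Proposition 6.1(b) applied to $\mathcal T_n$ gives a loss of at least $1/(Cn^2)$. Now take $N=\lceil N_0/\sigma^2\rceil$, so that $n\le N\le C/\sigma^2$. For $\mathcal T_N$, Proposition 6.1(a) gives
$$V(x_0)-V_n(x_0)\ge V(x_0)-V_N(x_0)\ge\frac1{C\sigma^2N^2}\ge\frac{\sigma^2}C.$$
The larger of the two losses is at least $R(n,\sigma)/C$. The assertions about the distributions follow from Proposition 5.1(a). $\square$

Taking $\sigma^2=1/n$ and using $V(x_0)\le x_0+p/c$, we see that Theorem 3.3 has the right order.

**Corollary 7.2.** *Fix $p,\beta>0$ and $c>r>0$. There are $\theta>0$ and $x_0>0$ such that, for every $n\ge1$, some $F\in\mathcal D$ satisfies*
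$$V_n(x_0)\le\Big(1-\frac\theta n\Big)V(x_0)$$
*when $\sigma=n^{-1/2}$.*

In these results the distribution changes with $n$. The last theorem describes what a single distribution can do.

**Theorem 7.3.** *Fix $p,\beta,\sigma>0$ and $c>r>0$, and let $\varepsilon_n$ be a positive nonincreasing sequence. There exists $F\in\mathcal D$ with $e_n(F,\sigma)\ge\varepsilon_n$ for all sufficiently large $n$ if and only if*
$$\sum_{n\ge1}\Big(\frac{\varepsilon_n}n\Big)^{1/3}<\infty. \tag{7.1}$$

*Proof.* By Cauchy's condensation test, (7.1) is equivalent to the convergence of $\sum_j2^{2j/3}\varepsilon_{2^j}^{1/3}$.

Take any $F\in\mathcal D$. By Proposition 3.4, $e_{2^j}\le\sum_{i\ge j}2^iG_{2^i}$. Since the cube root is subadditive,
$$\sum_{j\ge0}2^{2j/3}e_{2^j}^{1/3}\le\sum_{i\ge0}2^{i/3}G_{2^i}^{1/3}\sum_{j=0}^i2^{2j/3}\le3\sum_{i\ge0}2^iG_{2^i}^{1/3}\le6\sum_{i\ge1}G_i^{1/3}<\infty.$$
This proves that (7.1) is necessary.

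Conversely, assume (7.1). Put $n_j=2^{j+1}$ and define $h_j$ by $\theta_1n_jh_j^3/\sigma^2=\varepsilon_{2^j}$. The length $6n_jh_j$ of a block of order $n_j$ and mesh $h_j$ is a fixed multiple of $2^{2j/3}\varepsilon_{2^j}^{1/3}$, so these lengths are summable. For large $j_0$, the blocks with $j\ge j_0$ satisfy $h_j\le\theta_0\sigma^2$ and fit side by side in $[L/2,L]$.

Let $\mathcal T$ consist of all their tiles, and take $F=F_{\mathcal T}$. If $j\ge j_0$ and $2^j\le n\le2^{j+1}$, Proposition 6.1(a) gives
$$e_n\ge e_{n_j}\ge\varepsilon_{2^j}\ge\varepsilon_n.\qquad\square$$

**Remark 7.4.** The proof shows that the nonincreasing sequence $(e_n/n)^{1/3}$ is summable. Hence $e_n=o(n^{-2})$ in every fixed model, and the accuracy $\varepsilon$ in Theorem 8.11 of Azcue and Muler (2010) can be reached with $o(\varepsilon^{-1/2})$ bands.

The exponent cannot be improved. For any parameters, some $F\in\mathcal D$ satisfies $e_n\ge n^{-2}(\log n)^{-4}$ for all large $n$. For this distribution, the search through one band, two bands and so on never reaches $V$. By contrast, no $F\in\mathcal D$ satisfies $e_n\ge n^{-2}(\log n)^{-3}$ for all large $n$.

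**Remark 7.5.** The bands used in Propositions 3.4 and 4.2 do not depend on the initial surplus, whereas those used in Theorem 3.3 do. We have not determined the best constant in Theorem 3.3, nor the rates under additional smoothness assumptions on the density.

## Appendix: Technical lemmas

### Lemmas for the upper bounds

The strategies in the first lemma replace reflection at the top of a band by small lump payments, as in Sections 7 and 8 of Azcue and Muler (2010).

**Lemma A.1.** *Let $0\le a_1\le l_2<a_2\le\cdots\le l_n<a_n$ and $l_{n+1}=\infty$. Consider the bands $[0,a_1]$ and $(l_j,a_j]$ for $2\le j\le n$. Let $\gamma(x)\in[0,1]$ be such that $x\gamma(x)$ is locally Lipschitz in $[0,a_1)$ and in each $(l_j,a_j)$.*

*Let $w$ be a locally bounded Borel function in $[0,\infty)$. Assume that its restriction to each nondegenerate band is $C^2$ in the interior and extends to a $C^1$ function on the closure. Assume also that, for some $\lambda\ge0$:*

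(i) *$\mathcal L_{\gamma(x)}(w)(x)\ge-\lambda$ in the interior of the bands;*

(ii) *$w'(a_j^-)\le1$ whenever $a_j>0$, and $w(0)\le p/(c+\beta)$ if $a_1=0$;*

(iii) *$w(y)\le w(a_j)+y-a_j$ for $a_j\le y\le l_{j+1}$, and $w(l_{j+1}^+)\le w(a_j)+l_{j+1}-a_j$ for $j<n$.*

*Then $V_n\ge w-\lambda/c$.*

*Proof.* For small $\varepsilon>0$, define a stationary strategy $\pi$ as follows. In $[0,a_1-\varepsilon)$ and in each $(l_j+\varepsilon,a_j-\varepsilon)$, pay nothing and invest the proportion $\gamma(X_{t^-})$. From $[a_j-\varepsilon,l_{j+1}+\varepsilon]$, pay immediately down to $a_j-2\varepsilon$. If $a_1=0$, the rule for $j=1$ is instead to pay down to zero and then pay the premiums until the next claim. This final phase is worth $p/(c+\beta)$.

Between claims and payments, the surplus solves an equation with Lipschitz coefficients. After time zero and before ruin it stays in $[0,a_n]$. Each payment down to a positive level is at least $\varepsilon$, so (2.1) shows that these payments do not accumulate in finite time. Thus $\pi$ is admissible and has at most $n$ levels.

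By (ii) and (iii), there are positive numbers $\xi_\varepsilon\to0$ with the following property. A payment of size $\Delta$ made under the $j$th rule reduces $w$ by at most $(1+\xi_\varepsilon)\Delta$ if it starts at or below $a_j$. If it starts above $a_j$, it reduces $w$ by at most $(1+\xi_\varepsilon)\Delta+\xi_\varepsilon$. The second case occurs at most once for each $j$, since afterwards the surplus never exceeds $a_j$.

Set $w=0$ on the negative axis. Apply Itô's formula to $e^{-ct}w(X_t)$ between the jumps, and compensate the claims. If $a_1>0$, the surplus leaves zero immediately, so no second derivative at zero is needed. If $a_1=0$, stop when the final phase begins and use $w(0)\le p/(c+\beta)$.

The surplus is bounded before ruin, so we may take expectations and let $t\to\infty$. By (i),
$$w(x)\le\frac\lambda c+(1+\xi_\varepsilon)V_\pi(x)+n\xi_\varepsilon\le\frac\lambda c+(1+\xi_\varepsilon)V_n(x)+n\xi_\varepsilon.$$
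Let $\varepsilon\to0$. $\square$

The next inequality is usually attributed to Stechkin. See DeVore (1998) for its role in nonlinear approximation, where summability conditions such as (7.1) also arise.

**Lemma A.2.** *If $G_1\ge G_2\ge\cdots\ge0$ and $n\ge1$, then*
$$\sum_{i>n}G_i\le\frac1{4n}\Big(\sum_iG_i^{1/2}\Big)^2\qquad\text{and}\qquad\sum_{i>n}G_i\le\frac1{n^2}\Big(\sum_iG_i^{1/3}\Big)^3.$$

*Proof.* For $d=2$ or $d=3$, put $Y=\sum_{i\le n}G_i^{1/d}$ and $Z=\sum_{i>n}G_i^{1/d}$. For $i>n$ we have $G_i^{1/d}\le Y/n$, so $\sum_{i>n}G_i\le(Y/n)^{d-1}Z$. Now use $YZ\le(Y+Z)^2/4$ and $Y^2Z\le(Y+Z)^3$. $\square$

### Lemma for Propositions 5.1 and 6.1

This is the usual verification argument, with the gradient constraint imposed only on the payments that the strategy can make.

**Lemma A.3.** *Let $S\subset[0,\infty)$ be closed, and let $w\ge0$ be twice continuously differentiable in $[0,\infty)$. Assume that $\mathcal L_\gamma(w)\le0$ for all $\gamma\in[0,1]$, and that $w(y)-w(a)\ge y-a$ whenever $a\in S$ and $y\ge a$. Then $V_\pi\le w$ for every strategy $\pi$ with levels in $S$.*

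*Proof.* Set $w=0$ on the negative axis, and let $L^c$ be the continuous part of the dividend process. For $t\le\tau$, Itô's formula gives
$$\begin{aligned}e^{-ct}w(X_t)={}&w(x)+\int_0^te^{-cs}\mathcal L_{\gamma_s}(w)(X_{s^-})\,ds-\int_0^te^{-cs}w'(X_s)\,dL^c_s\\&-\sum_{0\le s<t}e^{-cs}\big(w(X_s)-w(X_{s^+})\big)+Z_t,\end{aligned}$$
where $Z$ is a local martingale starting at zero.

The hypothesis implies that $w'\ge1$ in $S$, and $X_s=X_{s^+}\in S$ for $dL^c$-almost every $s$. At a lump payment we have $X_{s^+}\in S$, so $w(X_s)-w(X_{s^+})\ge L_{s^+}-L_s$. Since $w\ge0$,
$$\int_{[0,t)}e^{-cs}\,dL_s\le w(x)+Z_t.$$
Localization and monotone convergence complete the proof. $\square$

## References

Albrecher, H. and Garcia Flores, B. (2023). Optimal dividend bands revisited: A gradient-based method and evolutionary algorithms. *Scand. Actuar. J.* Available at arXiv:2207.01329.

Avram, F., Palmowski, Z. and Pistorius, M. R. (2015). On Gerber–Shiu functions and optimal dividend distribution for a Lévy risk process in the presence of a penalty function. *Ann. Appl. Probab.* **25** 1868–1935.

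Azcue, P. and Muler, N. (2005). Optimal reinsurance and dividend distribution policies in the Cramér–Lundberg model. *Math. Finance* **15** 261–308.

Azcue, P. and Muler, N. (2010). Optimal investment policy and dividend payment strategy in an insurance company. *Ann. Appl. Probab.* **20** 1253–1302.

Cohen, A. and Young, V. R. (2021). Optimal dividend problem: Asymptotic analysis. *SIAM J. Financial Math.* **12**. Available at arXiv:2007.10834.

De Finetti, B. (1957). Su un'impostazione alternativa della teoria collettiva del rischio. *Transactions of the XVth International Congress of Actuaries* **2** 433–443.

DeVore, R. A. (1998). Nonlinear approximation. *Acta Numer.* **7** 51–150.

Eisenberg, J. and Krühner, P. (2023). Measuring the suboptimality of dividend controls in a Brownian risk model. *Adv. in Appl. Probab.* **55**.

Gerber, H. U. (1969). Entscheidungskriterien für den zusammengesetzten Poisson-Prozess. *Mitt. Verein. Schweiz. Versicherungsmath.* **69** 185–228.

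Loeffen, R. L. (2008). On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative Lévy processes. *Ann. Appl. Probab.* **18** 1669–1680.

Schaeffer, D. G. (1977). Some examples of singularities in a free boundary. *Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)* **4** 133–144.

Schmidli, H. (2008). *Stochastic Control in Insurance.* Springer, London.
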